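# What the Scaled Diagonal Quasi-Newton Update Learns from Random Directions: An Exact High-Dimensional Law on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, Farid and Hassan scale the diagonal quasi-Newton update in order to keep it positive definite without discarding curvature information. We ask how much of this information survives. We answer for quadratics of large dimension $n$, with updates along independent uniformly random directions and with Hessian $A$ satisfying $\operatorname{tr}A=n$ and $\|A\|_F=O(\sqrt n)$. The results hold with high probability over $\exp(n^{c})$ updates. If $\|A-I\|_F$ exceeds an absolute constant, then even a very accurate but inexact starting matrix of trace $n$ is forgotten: the Frobenius error of the trace-normalized matrix rises to at least $\|A-I\|_F-O(1)$. For the starting matrix $I$, with $\|A-I\|_F$ bounded away from zero and $\|A-I\|_2=o(\|A-I\|_F)$, we determine the eventual error up to $o(1)$. For diagonal $A$ in this class there is a sharp universal threshold: the error decays geometrically if $\|A-I\|_F$ stays below it, and settles at a positive level if $\|A-I\|_F$ stays above it.

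2020 Mathematics Subject Classification: Primary: 90C53; Secondary: 65K05, 60J20

Keywords and phrases: Quasi-Newton method, diagonal updating, scaling, random directions, phase transition.

## 1. Introduction

Diagonal quasi-Newton (DQN) methods minimize a smooth function $f$ on $\mathbb R^n$ with the help of a diagonal approximation $D_k$ to its Hessian. Given a displacement $s_k$ and the corresponding gradient difference $y_k$, they impose the weak secant relation $s_k^TD_{k+1}s_k=s_k^Ty_k$ of Dennis and Wolkowicz [3]. The least change solution of Zhu, Nazareth and Wolkowicz [17] is

$$D_{k+1}=D_k+\frac{s_k^Ty_k-s_k^TD_ks_k}{\operatorname{tr}(E_k^2)}E_k,\qquad E_k=\operatorname{diag}(s_{k,1}^2,\dots,s_{k,n}^2). \tag{1.1}$$

This matrix can be indefinite, in which case one may skip the update [9] or restart it [5]. Leong, Farid and Hassan [8] objected that both remedies waste curvature information. Using the Oren–Luenberger factor [14] $\theta_k=s_k^Ty_k/s_k^TD_ks_k$, they proposed

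$$D_{k+1}=\begin{cases}\theta_kD_k,&\theta_k<1,\\ \text{the matrix (1.1)},&\theta_k\ge1.\end{cases} \tag{1.2}$$

This paper asks whether (1.2) does retain the curvature information, and what it learns in the long run.

We study the question in the standard model for Hessian learning, in which $y_k=As_k$ for a fixed positive definite $A$ and the directions $s_k$ are independent and uniform. Leventhal and Lewis [10] proved that the full-matrix weak secant update converges linearly to $A$ in this model. Refinements, and results for other updates, are given in [4, 12, 15].

The scaled update behaves very differently. Suppose that $\operatorname{tr}A=n$, $\|A\|_F=O(\sqrt n)$ and $n$ is large, and normalize $D_k$ to have trace $n$. We prove the following, with high probability and up to time $\exp(n^c)$.

- If $\omega=\|A-I\|_F$ exceeds an absolute constant, a starting matrix of trace $n$ with a small error $\rho_0>0$ is forgotten within $O(n\omega^{-1}\log(n/\rho_0))$ updates (Theorem 4.1).
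- If $D_0=I$, $\omega$ is bounded away from zero and $\|A-I\|_2=o(\omega)$, the error settles at a level given by an explicit scalar equation (Theorem 4.2). For diagonal $A$ this level is
$$\Big(\sqrt{\omega^2+L^2/4}+L/2-K\Big)_+,$$
where $0<L<K<1.7$ are universal constants. Thus less than $1.7$ of the initial error $\omega$ is removed, although $\omega$ may have order $\sqrt n$.
- Under the same assumptions, a diagonal $A$ is learned at a linear rate if $\omega$ stays below the threshold $\sqrt{K(K-L)}$ (Theorem 4.3).

These theorems concern the update (1.2) along random directions. They make no claim about the steps generated by the SMDQN method of [8], which also contains a reset.

Two earlier negative results are related. Nocedal and Yuan [13] showed that self-scaling BFGS may need non-unit steps to converge superlinearly, although its directions approach the Newton direction. Here it is the shape of the matrix that is lost. Li and Yuan [11] recently gave error bounds for coordinatewise secant updates, and showed that projection onto the Barzilai–Borwein interval can obstruct the recovery of a diagonal Hessian. The update (1.2) contains no such projection.

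The mechanism we find comes from another field. Chiu and Jain [2] showed that additive increase combined with multiplicative decrease equalizes the shares of the users of a network. The rule (1.2) is of this type, and the equalization competes with the learning. Our proofs use the averaging idea of stochastic approximation [7] and a reduction to a few summary statistics, in the spirit of [1].

The paper is organized as follows. Section 2 sets up the model and treats the unscaled update. Section 3 describes the effect of scaling over a block of updates. Section 4 contains the main theorems.

## 2. Diagonal updating along random directions

Both updates commute with multiplying $A$ and $D_k$ by the same positive number, and neither depends on the length of $s_k$. We therefore take $\operatorname{tr}A=n$ and $s_k=\sqrt n\,g_k/\|g_k\|$, where the $g_k$ are independent standard normal vectors. Throughout, $\kappa\ge2$ is fixed and

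$$\|A\|_F\le\kappa\sqrt n. \tag{2.1}$$

This holds, for example, if the condition number of $A$ is at most $\kappa$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is large in terms of $\kappa$.

Let $\mathbf 1=(1,\dots,1)^T$, and let squares of vectors be taken componentwise. Let $b$ be the diagonal of $A-I$, as a vector, and let $N$ be the off-diagonal part of $A$. Put

$$\tau=\|b\|,\qquad \nu=\|N\|_F,\qquad \omega=\|A-I\|_F=\sqrt{\tau^2+\nu^2},\qquad \beta=\|A-I\|_2.$$

We separate the size of $D_k$ from its shape by writing

$$t_k=\frac{\operatorname{tr}D_k}{n},\qquad P_k=\frac{D_k}{t_k}=\operatorname{diag}(p_k),\qquad z_k=p_k-\mathbf 1.$$

The error is measured by

$$H_k=A-P_k,\qquad \rho_k=\|H_k\|_F.$$

Finally, let $w_k=s_k^2$. The vectors $b$, $z_k$ and $w_k-\mathbf 1$ are orthogonal to $\mathbf 1$, and $\operatorname{tr}H_k=0$.

For comparison, we first consider the skipping and restarting strategies. The argument is the usual one for the randomized Kaczmarz method [10, 16].

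**Proposition 2.1.** *Let $A$ be diagonal and $\|D_0-A\|_F<\min_iA_{ii}$. Then all matrices generated by (1.1) are positive definite, so that skipping and restarting never occur. For large $n$,*
$$\mathbb E\|D_k-A\|_F^2\le\Big(1-\frac1{2n}\Big)^k\|D_0-A\|_F^2.$$

*Proof.* The update projects the diagonal of $D_k-A$ orthogonally onto $w_k^\perp$. The error never increases, which gives positive definiteness.

The matrix $\mathbb E[w_kw_k^T/\|w_k\|^2]$ has trace one and is invariant under permutations of the coordinates. Its eigenvalue on $\mathbf 1$ is $\mathbb E[n/\|w_k\|^2]$, which tends to $1/3$ by bounded convergence. The other eigenvalues therefore equal $(2/3+o(1))/n$. ∎

## 3. Effect of scaling on the diagonal update

From now on $D_k$ is generated by (1.2) from a positive definite diagonal $D_0$. Let $R_k=s_k^T(A-D_k)s_k$. If $R_k<0$, the shape does not change. If $R_k\ge0$, then $t_{k+1}=t_k+R_k/\|w_k\|^2$. In both cases

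$$p_{k+1}=(1-\gamma_k)p_k+\gamma_kw_k,\qquad \gamma_k=\frac{(R_k)_+}{t_{k+1}\|w_k\|^2}\in[0,1). \tag{3.1}$$

Thus the shape is a moving average of the squared directions, and the Hessian enters only through the weights.

To describe the weights, put

$$M_k=n(t_k-1),\qquad \zeta_k=s_k^TH_ks_k,\qquad \pi_k=\frac{\langle p_k,w_k\rangle}{n},\qquad \chi_k=\frac{\|w_k\|^2}{n}.$$

Then $R_k=\zeta_k-\pi_kM_k$. The two branches of (1.2) give $M_{k+1}=\zeta_k/\pi_k$ and $M_{k+1}=M_k+R_k/\chi_k$, respectively. The first value minus the second is $R_k(1/\pi_k-1/\chi_k)$. Hence, whenever $\pi_k<\chi_k$,

$$M_{k+1}=\min\Big\{\frac{\zeta_k}{\pi_k},\ \Big(1-\frac{\pi_k}{\chi_k}\Big)M_k+\frac{\zeta_k}{\chi_k}\Big\}. \tag{3.2}$$

For large $n$ we shall have $\pi_k\approx1$ and $\chi_k\approx3$. This leads to the recursion

$$m_{j+1}=\min\{\eta_j,\ (2m_j+\eta_j)/3\}, \tag{3.3}$$

where the $\eta_j$, $j\in\mathbb Z$, are independent and identically distributed with mean $0$ and variance $2$. It contracts by the factor $2/3$ in $m_j$, and it has the stationary solution given by

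$$m_0=\inf_{j\ge1}\Big\{\frac13\sum_{i=1}^{j-1}\Big(\frac23\Big)^{i-1}\eta_{-i}+\Big(\frac23\Big)^{j-1}\eta_{-j}\Big\}. \tag{3.4}$$

Note that $m_0\le\eta_{-1}$, and that $m_0$ is Lipschitz in $\eta_{-i}$ with constant $(2/3)^{i-1}$. Write $r=\eta_0-m_0$. When the $\eta_j$ are *normal*, define the universal constants

$$q=\mathbb P(r>0),\quad \mu_1=\mathbb E\,r_+,\quad \mu_2=\mathbb E\,r_+^2,\qquad K=\frac{2q}{\mu_1},\quad L=\frac{\mu_2}{3\mu_1}. \tag{3.5}$$

**Lemma 3.1.** *We have $0<L<K<1.7$.*

*Proof.* Since $m_1=\eta_0-\frac23r_+$ and $\mathbb E[\eta_0r_+]=2q$ by Gaussian integration by parts, stationarity gives $\mathbb Em_0^2=2-\frac83q+\frac49\mu_2$. Also $\mu_2+\mathbb Er_-^2=\mathbb Er^2=2+\mathbb Em_0^2$. Hence

$$\tfrac59(6q-\mu_2)=6q+\mathbb Er_-^2-4=\mathbb E\,\psi(m_0/\sqrt2)-4.$$

Here $\psi(x)=6\Phi(-x)+2\mathbb E(x-Z)_+^2$, where $Z$ is standard normal with distribution function $\Phi$.

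We have $\psi(0)=4$ and $\psi'(x)=4x\Phi(x)-2\Phi'(x)$. Thus $\psi\ge4$ for $x\le0$, and $\psi(x)\ge4+x^2-0.8x\ge3.84$ for $x>0$. For $x\le-1$ we have $\psi(x)\ge6\Phi(1)>5$. Since $m_0\le\eta_{-1}$,

$$\mathbb E\,\psi(m_0/\sqrt2)\ge4+\Phi(-1)-0.08>4.$$

Therefore $\mu_2<6q$, that is, $L<K$.

Next, $\mu_1\ge\mathbb E(\eta_0-\eta_{-1})_+=\sqrt{2/\pi}$, so in particular $L>0$. The density of $r$ is at most $1/(2\sqrt\pi)$, so $\mu_1\ge\sqrt\pi\,q^2$. It follows that $K^2\le4/(\sqrt\pi\,\mu_1)\le2\sqrt2<1.7^2$. ∎

We also need (3.3) with non-normal inputs. We use the following consequence of hypercontractivity [6, Theorem 6.7]. If $F$ is a polynomial of degree at most four in independent standard normal variables, then

$$\mathbb P\big(|F|>x(\mathbb EF^2)^{1/2}\big)\le Ce^{-c\sqrt x}\qquad(x>0). \tag{3.6}$$

Let $H$ be a symmetric matrix of trace zero, with diagonal $u$, off-diagonal part $N$ and $\rho=\|H\|_F>0$. Take $\eta_j=g_j^THg_j/\rho$ in (3.3), with independent standard normal vectors $g_j$, $j\in\mathbb Z$, and put

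$$a_1=\mathbb E\,r_+,\qquad a_2=\mathbb E\,r_+^2,\qquad \varphi=\mathbb E\,[r_+(g_0^2-\mathbf 1)]\in\mathbb R^n.$$

The distance from the normal case is measured by

$$\Delta(H)=|a_1-\mu_1|+|a_2-\mu_2|+\|\varphi-2qu/\rho\|.$$

**Lemma 3.2.**

(i) *$c\le a_1,a_2\le C$ and $\|\varphi\|\le C$. In particular $\Delta(H)\le C$.*

(ii) *For each $i$ there is $q_i\in[c,1]$ with $|\rho\varphi_i-2q_iu_i|\le2\|Ne_i\|$.*

(iii) *$\Delta(H)\to0$ as $\|H\|_2/\rho\to0$, uniformly in $n$.*

*Proof.* By (3.6) and (3.4), each moment of $\eta_0$ and of $r$ is bounded by an absolute constant. This gives the upper bounds in (i), because $\mathbb E\langle v,g_0^2-\mathbf 1\rangle^2=2\|v\|^2$. Moreover $r\ge\eta_0-\eta_{-1}$, and this difference is symmetric and atomless, with variance $4$ and bounded fourth moment. Hence $a_1\ge c$, $a_2\ge a_1^2$ and $\mathbb P(r>0)\ge1/2$.

Write $g=g_0$, and let $g^{(i)}$ be its $i$th component. Gaussian integration by parts gives

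$$\rho\varphi_i=2\,\mathbb E\big[1_{\{r>0\}}\,g^{(i)}(Hg)_i\big]. \tag{3.7}$$

This proves (ii) with $q_i=\mathbb E[1_{\{r>0\}}(g^{(i)})^2]$, which is at least $c$ since $\mathbb P(r>0)\ge1/2$.

For a unit vector $v$, the variable $g^T\operatorname{diag}(v)Hg$ has mean $\langle v,u\rangle$ and variance at most $2\|H\|_2^2$. So (3.7) yields

$$\|\rho\varphi-2\,\mathbb P(r>0)\,u\|\le2\sqrt2\,\|H\|_2.$$

Now let $\|H\|_2/\rho\to0$. Diagonalizing $H$ and applying Lyapunov's central limit theorem shows that $\eta_j$ tends in law to $N(0,2)$. The variances agree, so the convergence holds in $L^2$ under a suitable coupling, which we choose independently for each $j$. By (3.4), $r$ converges in $L^2$ to its normal counterpart, which has a density. Thus $a_1\to\mu_1$, $a_2\to\mu_2$ and $\mathbb P(r>0)\to q$. ∎

We now average (3.1) over a block of $\ell$ updates. Put

$$\Lambda=n^{1/100},\qquad \ell=\lceil n^{1/5}\rceil,\qquad h=\frac{\ell}{3n},\qquad \varepsilon=n^{-1/20}.$$

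Call $D_k$ *admissible* if

$$\rho_k>0,\qquad \|p_k\|\le\kappa\sqrt n,\qquad M_k\ge-3\Lambda\rho_k.$$

In that case $\rho_k\le2\kappa\sqrt n$, so $h\rho_k=o(\varepsilon)$. An event is *overwhelmingly likely* if its probability is at least $1-\exp(-n^c)$.

By (3.1) we have $z_j=(1-\Gamma_j)z_0+\delta_j$, where

$$1-\Gamma_j=\prod_{i<j}(1-\gamma_i),\qquad \delta_j=\sum_{i<j}\gamma_i(w_i-\mathbf 1)\prod_{i<l<j}(1-\gamma_l). \tag{3.8}$$

**Lemma 3.3.** *Let $D_0$ be admissible, let $\rho=\rho_0$, and let $a_1,a_2,\varphi$ correspond to $H_0$. It is overwhelmingly likely that $D_1,\dots,D_\ell$ are admissible and that the following hold for all $v\in\operatorname{span}\{b,z_0\}\cup\{e_1,\dots,e_n\}$.*

(a) *With absolute implied constants,*
$$\Gamma_\ell=h\rho\,(a_1+O(\varepsilon)),\qquad \langle v,\delta_\ell\rangle=h\rho\,\big(\langle v,\varphi\rangle+O(\varepsilon\|v\|)\big),\qquad \|\delta_\ell\|^2=\tfrac23h\rho^2(a_2+O(\varepsilon)).$$

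(b) *For $1\le j\le\ell$,*
$$\Gamma_j\le\varepsilon,\quad |\langle v,\delta_j\rangle|\le\varepsilon\|v\|,\quad \|\delta_j\|^2\le\varepsilon\rho,\quad |\rho_j-\rho|\le\varepsilon\rho,\quad |M_j|\le3\Lambda\rho_j.$$

*Proof.* In this proof implied constants may depend on $\kappa$. The final errors will be $o(\varepsilon)$, so this dependence disappears for large $n$. By linearity we may assume that $v$ is a coordinate vector or belongs to a fixed orthonormal basis of $\operatorname{span}\{b,z_0\}$.

*Step 1: typical directions.* By (3.6), it is overwhelmingly likely that for all $j<\ell$ and all these $v$,

$$\|g_j\|^2/n=1+O(\Lambda n^{-1/2}),\qquad \chi_j=3+O(\Lambda n^{-1/2}),\qquad |\langle v,g_j^2-\mathbf 1\rangle|\le\Lambda.$$

The same is true of the bounds $|s_j^TBs_j|\le\Lambda\|B\|_F$ for

$$B=H_0,\quad H_j,\quad \operatorname{diag}(z_j),\quad \operatorname{diag}(z_j-z_0),\quad \operatorname{diag}(w_i-\mathbf 1)\ \ (i<j),$$

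since these matrices have trace zero and are independent of $g_j$. Assume all these bounds. Since $v$ is a coordinate vector or is orthogonal to $\mathbf 1$, they give

$$\langle v,w_j-\mathbf 1\rangle=\langle v,g_j^2-\mathbf 1\rangle+O(n^{-1/4}).$$

*Step 2: admissibility.* Suppose that $D_j$ is admissible. Then $\pi_j=1+O(\Lambda n^{-1/2})$ and $|\zeta_j|\le\Lambda\rho_j$. Hence $R_j\le5\Lambda\rho_j$, and (3.2) gives $|M_{j+1}|\le\frac52\Lambda\rho_j$. Thus $t_{j+1}=1+O(\Lambda n^{-1/2})$ and

$$\gamma_j=\frac{(R_j)_+}{3n}\big(1+O(\Lambda n^{-1/2})\big)=O\Big(\frac{\Lambda\rho_j}{n}\Big). \tag{3.9}$$

By (3.1) and $\|w_j\|\le2\sqrt n$, we get $\|p_{j+1}\|\le\kappa\sqrt n$ and $\|z_{j+1}-z_j\|=O(\Lambda n^{-1/2}\rho_j)$. Therefore $\rho_{j+1}=\rho_j(1+O(\Lambda n^{-1/2}))$. So $D_{j+1}$ is admissible and $|M_{j+1}|\le3\Lambda\rho_{j+1}$. By induction,

$$|\rho_j-\rho|\le\|z_j-z_0\|=O(n^{-0.29}\rho),\qquad \sum_{j<\ell}\gamma_j=O(n^{-0.29}).$$

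*Step 3: reduction to sums.* The products in (3.8) are $1+O(n^{-1/4})$. Also $\|w_j-\mathbf 1\|^2=2n(1+O(n^{-1/4}))$, and $\langle w_i-\mathbf 1,w_j-\mathbf 1\rangle=O(\Lambda\sqrt n)$ for $i<j$. By (3.9), the cross terms in $\|\delta_j\|^2$ total

$$O(\ell^2\Lambda^3\rho^2n^{-3/2})=o(\varepsilon h\rho^2),$$

and the square terms total $O(\ell\Lambda^2\rho^2/n)=o(\varepsilon\rho)$. These estimates prove (b). They also reduce (a) to the evaluation of

$$\sum_{j<\ell}\gamma_j,\qquad \sum_{j<\ell}\gamma_j\langle v,g_j^2-\mathbf 1\rangle,\qquad 2n\sum_{j<\ell}\gamma_j^2. \tag{3.10}$$

*Step 4: averaging.* Let $\eta_j=g_j^TH_0g_j/\rho$. Since $\zeta_j=s_j^TH_0s_j-\langle z_j-z_0,w_j\rangle$, we have $\zeta_j/\rho=\eta_j+O(n^{-1/4})$. By (3.2), for $j\ge1$ the numbers $M_j/\rho$ obey (3.3) with an error $O(n^{-1/4})$ per step.

Let $J=\lceil\Lambda\rceil$. For $j>J$, let $\tilde m_j$ be the result of running (3.3) from the value $0$ at time $j-J$, and put $\tilde r_j=\eta_j-\tilde m_j$. By contraction $M_j/\rho=\tilde m_j+O(n^{-1/4})$, and so

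$$\gamma_j=\frac{\rho}{3n}\big((\tilde r_j)_++O(n^{-1/4})\big). \tag{3.11}$$

Consider the three sequences

$$(\tilde r_j)_+,\qquad (\tilde r_j)_+\langle v,g_j^2-\mathbf 1\rangle,\qquad (\tilde r_j)_+^2.$$

Their means are within $O((2/3)^J)$ of $a_1$, $\langle v,\varphi\rangle$ and $a_2$. Each term depends only on $g_{j-J},\dots,g_j$, has bounded second moment, and is overwhelmingly likely to be at most $C\Lambda^2$ in modulus. Truncation at this level changes its mean by less than $1/n$.

Split the indices into residue classes modulo $J+1$. Within each class the truncated terms are independent. By Hoeffding's inequality, it is overwhelmingly likely that each class sum is within $\Lambda^3\sqrt{\ell/J}$ of its mean. The total deviation is

$$O(\Lambda^3\sqrt{\ell J})=O(\ell n^{-0.065})=o(\varepsilon\ell).$$

On the same scale, the indices $j\le J$ contribute $O(\Lambda^3)=o(\varepsilon\ell)$, by (3.9). Substituting (3.11) into (3.10) proves (a). ∎

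## 4. Convergence analysis

Let $D_0$ be admissible, and apply Lemma 3.3 to successive blocks. There is an absolute constant $c_0>0$ such that, with probability at least $1-\exp(-n^{c_0})$, its conclusions hold for all blocks that start by time

$$k_{\max}=\exp(n^{c_0}).$$

Call this event $\mathcal G$. All arguments below are deterministic on $\mathcal G$ and refer only to these blocks.

We drop the index at the start of a block, mark values at its end by $+$, and write $z^+=(1-\Gamma)z+\delta$. The diagonal of $H$ is $u=b-z$. Let $\hat b=b/\tau$, with $\hat b=0$ if $\tau=0$, and put $X=\langle\hat b,z\rangle$.

Lemmas 3.2(i) and 3.3(a) give, for the vectors $v$ allowed there,

$$ch\rho\le\Gamma\le Ch\rho,\qquad |\langle v,\delta\rangle|\le C\Gamma\|v\|,\qquad ch\rho^2\le\|\delta\|^2\le C\Gamma\rho. \tag{4.1}$$

Since $\rho\le\omega+\|z\|$, it follows that

$$|X^+-(1-\Gamma)X|\le C\Gamma,\qquad \|z^+\|^2\le(1-\Gamma/2)\|z\|^2+C\Gamma(1+\omega). \tag{4.2}$$

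Both $|b_i|$ and $\|Ne_i\|$ are at most $\beta$. So Lemma 3.2(ii) gives $z_i^+=(1-\Gamma-2hq_i)z_i+O(h(\beta+\varepsilon\rho))$, and hence

$$\|z^+\|_\infty\le\big(1-ch(1+\rho)\big)\|z\|_\infty+Ch(\beta+\varepsilon\rho). \tag{4.3}$$

We first show that the starting matrix is forgotten, even when it is very accurate.

**Theorem 4.1.** *There are absolute constants $C_0,C$ with the following property. Let $A$ satisfy $\operatorname{tr}A=n$, (2.1) and $\omega\ge C_0$, with $n$ large in terms of $\kappa$. Suppose that $D_0$ is not a multiple of $A$, that $\operatorname{tr}D_0\ge n$, and that $\|P_0\|_F\le\kappa\sqrt n$. Then, with probability at least $1-\exp(-n^{c_0})$,*

$$\rho_k\ge\omega-C,\qquad \|P_k-I\|_F^2\le C\omega,\qquad \|P_k-I\|_2\le C\Big(\frac\beta\omega+n^{-1/20}\Big)$$

*for all $k$ with $Cn\omega^{-1}\log(n/\rho_0)\le k\le k_{\max}$.*

*Proof.* The matrix $D_0$ is admissible, and we work on $\mathcal G$. The component of $H$ along $A-I$ is

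$$W=\frac{\langle H,A-I\rangle_F}{\omega}=\omega-\frac{\tau}{\omega}X,\qquad |W|\le\rho.$$

By (4.2), $\omega-W^+\le(1-\Gamma)(\omega-W)+C\Gamma$. If $C_0$ is large, the inequality $W\ge\omega/2$ therefore persists once it holds. Before it holds, we have

$$\omega-W^+\le(1-\Gamma/2)(\omega-W).$$

Let $B$ be the number of blocks that start with $W<\omega/2$. Initially $\omega-W\le\|z_0\|\le\kappa\sqrt n$, so over these blocks

$$\sum\Gamma\le C\log n,\qquad W^+-W\ge ch\omega\rho. \tag{4.4}$$

To bound $B$, we need a lower bound for $\rho$ while $W$ passes through zero. Let $H_\perp=H-W(A-I)/\omega$ and $Q=\|H_\perp\|_F^2\le\rho^2$. The diagonal $v$ of $H_\perp$ lies in $\operatorname{span}\{b,z\}$, and $\|v\|\le\sqrt Q$. Since $H^+=(1-\Gamma)H+\Gamma(A-I)-\operatorname{diag}(\delta)$, (4.1) gives

$$\begin{aligned}Q^+&=(1-\Gamma)^2Q-2(1-\Gamma)\langle v,\delta\rangle+\|\delta\|^2-\langle b,\delta\rangle^2/\omega^2\\ &\ge(1-2\Gamma)Q-Ch\rho\sqrt Q+ch\rho^2\\ &\ge(1-2\Gamma-Ch)Q+ch\rho^2.\end{aligned}$$

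Thus $Q\ge\rho_0^2/n$ after the first block. By (4.4), each of the $B$ blocks starts with

$$\rho\ge\rho_{\min}:=\rho_0\,n^{-C}e^{-ChB}.$$

Each of them therefore increases $W$ by at least $ch\omega\max\{|W|,\rho_{\min}\}$. So $W$ crosses $[-\rho_{\min},\rho_{\min}]$, and each dyadic interval on either side of it, within $C/(h\omega)$ blocks. We have $|W|\le n$ and $\log(n/\rho_0)\ge\frac13\log n$, whence

$$B\le\frac{C}{h\omega}\log\frac n{\rho_{\min}}\le\frac{C}{h\omega}\log\frac n{\rho_0}+\frac C\omega B.$$

For large $C_0$ the last term can be absorbed into the left side.

After these blocks, $\rho\ge\omega/2$ and $\Gamma\ge ch\omega$. By (4.2) and (4.3), a further $C(h\omega)^{-1}\log n$ blocks yield

$$|X|\le C,\qquad \|z\|^2\le C\omega,\qquad \|z\|_\infty\le C(\beta/\omega+\varepsilon),$$

and these bounds persist. Lemma 3.3(b) extends them to the times inside a block. Finally, $\rho\ge W\ge\omega-|X|$ and $\ell/h=3n$. ∎

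For example, let $A$ be diagonal, with half of its entries equal to $1/2$ and half equal to $3/2$. Take $\operatorname{tr}D_0=n$ and $\|D_0-A\|_F=n^{-10}$. By Proposition 2.1, the skipping and restarting strategies converge linearly to $A$. Under the scaled update, $O(\sqrt n\log n)$ steps suffice, with high probability, to make $\|P_k-I\|_2=o(1)$. The condition number of $D_k^{-1}A$ has then risen from $1+o(1)$ to $3+o(1)$, the value without preconditioning.

We next determine the eventual error. The function

$$F(x)=\frac{\nu^2}{x^2}+\frac{\tau^2}{(x+K)^2}+\frac{L}{x+K}\qquad(x>0) \tag{4.5}$$

decreases strictly to zero. Let $\rho_*$ be the positive solution of $F(x)=1$, and put $\rho_*=0$ if there is none. Then $\rho_*$ is continuous in $(\tau,\nu)$. For diagonal $A$,

$$\rho_*=\Big(\sqrt{\tau^2+L^2/4}+L/2-K\Big)_+ .$$

This is positive exactly when $\tau$ exceeds

$$\tau_*=\sqrt{K(K-L)},$$

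and $0<\tau_*<1.7$ by Lemma 3.1.

**Theorem 4.2.** *Consider a sequence of Hessians $A$ of order $n\to\infty$ satisfying $\operatorname{tr}A=n$, (2.1), $\omega\ge1/\kappa$ and $\beta/\omega\to0$. Let $D_0=t_0I$ with $t_0\ge1$. For every $\alpha>0$ there is $T$ such that, for all large $n$, with probability at least $1-\exp(-n^{c_0})$,*

$$|\rho_k-\rho_*|\le\alpha\qquad\text{for all }k\text{ with }Tn/\omega\le k\le k_{\max}.$$

*Proof.* We show that the conclusion holds on $\mathcal G$. If it did not, there would be a subsequence with violations at times $k$ satisfying $k\omega/n\to\infty$. Passing to a further subsequence, it suffices to treat the two cases in which $\omega\to\infty$ or $(\tau,\nu)$ converges.

*Step 1: a planar recursion.* Since $z_0=0$, (4.2) and (4.3) give, at the start of every block,

$$|X|\le C,\qquad \|z\|^2\le C(1+\omega),\qquad \|z\|_\infty\le C(\beta+\varepsilon).$$

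Hence $\|H\|_2\le\beta+\|z\|_\infty=o(\omega)$. Also

$$\rho^2=\omega^2-2\tau X+\|z\|^2, \tag{4.6}$$

so that $|\rho-\omega|\le C$.

Put $z_\perp=z-X\hat b$, $U=\tau-X$ and $V=\|z_\perp\|^2$. Then

$$u=U\hat b-z_\perp,\qquad \rho^2=\nu^2+U^2+V.$$

From $V\le\rho^2$ and $V\le C(1+\rho)$ we get $V\le C\rho$.

Let $\lambda=\mu_1h$ and $\mathcal E=\rho(\varepsilon+\Delta(H))$. By (3.5), Lemma 3.3(a) becomes

$$\Gamma=\lambda(\rho+O(\mathcal E)),\qquad \langle v,\delta\rangle=\lambda\big(K\langle v,u\rangle+O(\mathcal E\|v\|)\big),\qquad \|\delta\|^2=2\lambda\big(L\rho^2+O(\rho\mathcal E)\big).$$

We substitute these expressions into the identities

$$U^+=U+\Gamma X-\langle\hat b,\delta\rangle,$$

$$V^+=(1-\Gamma)^2V+2(1-\Gamma)\langle z_\perp,\delta\rangle+\|\delta\|^2-\langle\hat b,\delta\rangle^2.$$

The terms of second order in $h$ are $O(h^2\rho^2(1+\rho))=O(\lambda\rho\mathcal E)$. We obtain

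$$\begin{aligned}U^+&=U+\lambda\big(\tau\rho-(\rho+K)U+O(\mathcal E)\big),\\ V^+&=V+2\lambda\big(L\rho^2-(\rho+K)V+O(\rho\mathcal E)\big).\end{aligned} \tag{4.7}$$

Moreover $\mathcal E=o(\omega)$, uniformly over the blocks. If $\rho^2\le\omega\|H\|_2$, this holds because $\rho=o(\omega)$ and $\Delta(H)\le C$. Otherwise $\|H\|_2/\rho\le(\|H\|_2/\omega)^{1/2}\to0$, and it follows from Lemma 3.2(iii) and $\rho=O(\omega)$.

Define the nondecreasing functions

$$U_x=\frac{\tau x}{x+K},\qquad V_x=\frac{Lx^2}{x+K},\qquad S(x)=(\nu^2+U_x^2+V_x)^{1/2}\qquad(x\ge0).$$

Then $S(x)=x\sqrt{F(x)}$ for $x>0$, and $S(\rho_*)=\rho_*$. Since $\rho+K\ge c(1+\omega)$, (4.7) can be written as

$$\begin{aligned}U^+&=U+\lambda(\rho+K)\big(U_\rho+o(1)-U\big),\\ V^+&=V+2\lambda(\rho+K)\big(V_\rho+o(\omega)-V\big).\end{aligned} \tag{4.8}$$

Thus each block moves $U$ and $V$ toward the targets $U_\rho+o(1)$ and $V_\rho+o(\omega)$, by a fraction of the distance between $ch\omega$ and $1$.

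*Step 2: the case $\omega\to\infty$.* Here $\rho=\omega+O(1)$, and (4.5) gives $\rho_*=\omega(1+o(1))$. The targets are therefore $U_{\rho_*}+o(1)$ and $V_{\rho_*}+o(\omega)$. The initial values $U=\tau$ and $V=0$ differ from them by $O(1)$ and $O(\omega)$.

For any fixed $\alpha'>0$, after $O(1/(h\omega))$ blocks we thus have, permanently,

$$|U-U_{\rho_*}|\le\alpha',\qquad |V-V_{\rho_*}|\le\alpha'\omega.$$

Hence $|\rho^2-\rho_*^2|\le C\alpha'\omega$, and so $|\rho-\rho_*|\le C\alpha'$.

*Step 3: the case of convergent $(\tau,\nu)$.* In the definitions of $U_x$, $S$ and $\rho_*$ we may replace $(\tau,\nu)$ by its limit, at the cost of errors $o(1)$. Say that a bound holds *eventually* if, for large $n$, it holds at all block starts after the first $O(1/h)$.

By (4.8), $U\ge-o(1)$ always. Fix $x>0$ and $\alpha'>0$. By (4.8) and the monotonicity of $U_x$ and $V_x$:

- if $\rho\le x$ eventually, then $\rho\le S(x)+\alpha'$ eventually;
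- if $\rho\ge x$ eventually, then $\rho\ge S(x)-\alpha'$ eventually.

The function $S$ is continuous and increasing, with $S(x)>x$ for $0<x<\rho_*$ and $S(x)<x$ for $x>\rho_*$. Its iterates from any $x>0$ therefore converge to $\rho_*$. Starting from $\rho\le\omega+C$, finitely many applications of the first implication give $\rho\le\rho_*+\alpha/2$ eventually.

If $\rho_*>0$, the second implication gives the matching lower bound, provided that some positive lower bound holds eventually. If $\lim\nu>0$, we may use $\rho\ge\nu$.

Suppose instead that $\nu\to0$, so that $\lim\tau>0$. The increments of $U$ are $O(h)$. Hence $\rho\ge U\ge\tau/2$ during the first $\lfloor c'/h\rfloor$ blocks, for some fixed $c'>0$. By (4.8), $V$ then exceeds a fixed positive number. At that moment

$$U\ge U_x,\qquad V\ge V_x \tag{4.9}$$

for some small fixed $x\in(0,\rho_*)$. Whenever (4.9) holds, we have $\rho\ge S(x)-o(1)$ with $S(x)>x$. Both targets in (4.8) then exceed the bounds in (4.9), for large $n$. So (4.9) persists, and $\rho\ge x$ eventually.

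*Step 4: intermediate times.* By (4.6) and Lemma 3.3(b), $\rho_k^2$ varies by $O(\varepsilon(1+\omega))$ within a block. In both cases $\rho_k$ therefore varies by $o(1)$. Since $O(1/(h\omega))$ blocks contain $O(n/\omega)$ updates, the proof is complete. ∎

Theorem 4.2 shows that a diagonal Hessian is not learned when $\liminf\tau>\tau_*$. The last theorem shows that this threshold is sharp.

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, suppose that $A$ is diagonal and $\limsup\tau<\tau_*$. Then there are $C',c'>0$ such that, for all large $n$, with probability at least $1-\exp(-n^{c_0})$,*

$$\|D_k-A\|_F\le C'e^{-c'k/n}\qquad(1\le k\le k_{\max}).$$

*Proof.* Fix $\bar\tau$ with $\limsup\tau<\bar\tau<\tau_*$. Since $\bar\tau^2/K^2+L/K<1$, we can choose $\bar U>\bar\tau/K$ and $\bar V>L/K$ with $\bar U^2+\bar V=1$. Let $\iota>0$ be small and fixed, and suppose that a block starts with

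$$|U|\le x\bar U,\qquad V\le x^2\bar V,\qquad \|u\|_\infty\le\iota x \tag{4.10}$$

for some $x>0$. Then $\rho\le x$.

Either $\rho\le\sqrt\iota\,x$, or $\|H\|_2/\rho=\|u\|_\infty/\rho\le\sqrt\iota$. By Lemma 3.2, $\mathcal E/x$ is in both cases as small as we wish, once $\iota$ is small and $n$ is large. So (4.7) gives, for some $c'>0$ independent of $x$ and $n$,

$$|U^+|\le(1-\lambda K)x\bar U+\lambda(\bar\tau x+C\mathcal E)\le(1-c'h)x\bar U,$$

$$V^+\le(1-2\lambda K)x^2\bar V+2\lambda(Lx^2+Cx\mathcal E)\le(1-c'h)^2x^2\bar V.$$

Next, $u^+=(1-\Gamma)u+\Gamma b-\delta$. Since $N=0$, Lemmas 3.2(ii) and 3.3(a) show that the $i$th component of $\delta$ is $2hq_iu_i+O(h\varepsilon\rho)$. As $\beta\to0$, we obtain, after decreasing $c'$ if necessary,

$$\|u^+\|_\infty\le(1-ch)\iota x+Ch(\beta+\varepsilon)x\le(1-c'h)\iota x.$$

Thus (4.10) holds at the end of the block with $(1-c'h)x$ in place of $x$. It holds initially with $x=K$, because then $U=\tau$, $V=0$ and $\|u\|_\infty=\beta$. Hence $\rho_{j\ell}\le K(1-c'h)^j$.

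Lemma 3.3(b) covers the intermediate times. For $k\ge1$ it also gives

$$\|D_k-A\|_F\le\rho_k+|M_k|\,\|p_k\|/n\le2\rho_k.$$

Since $h/\ell=1/(3n)$, the theorem follows. ∎

## 5. Conclusion

Scaling turns the shape of the DQN matrix into a moving average of squared directions. Along random directions in high dimension, and under the assumptions of Section 4, this averaging removes all but a bounded amount of the information about the Hessian, measured in Frobenius norm. Equation (4.5) gives the error that remains. Under the assumptions of Theorem 4.2, a diagonal Hessian is learned when the relative standard deviation $\tau/\sqrt n$ of its entries is asymptotically below $\tau_*/\sqrt n$, and it is not learned when this deviation is asymptotically larger. The skipping and restarting strategies, in contrast, learn every diagonal Hessian from a sufficiently accurate start.

The identity (3.1) holds for arbitrary directions, but the averaging in Lemma 3.3 uses their independence. Whether a similar law governs the steps $s_k=-D_k^{-1}\nabla f(x_k)$ remains open.
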